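# THE VALUE OF INDEPENDENCE IN THE DISTRIBUTIONALLY ROBUST KNAPSACK PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multidimensional knapsack model of Cheng, Delage, and Lisser, the reward depends linearly on independent random blocks with known means, bounded covariances, and unrestricted support. Their semidefinite model treats the blocks as merely uncorrelated when it evaluates the worst-case expected utility. We determine how conservative this can be. For every concave utility and every number of blocks, independence is worth no more than multiplying the covariance matrix by $2/e\approx0.736$. No larger factor is valid for all numbers of blocks. The same model, solved with two covariance matrices, therefore brackets the optimal value of the independent problem. For general risk-averse criteria we obtain the same bracket with the factor $1/2$.

**Key words.** distributionally robust optimization, knapsack problem, independence, expected utility, infinitely divisible distributions

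**AMS subject classifications.** 90C15, 90C22, 60E07, 60E15

## 1. Introduction.

Cheng, Delage, and Lisser [4] study the problem

$$
\begin{aligned}
\underset{\mathbf x\in\{0,1\}^n}{\text{maximize}}\quad & U(\mathbf x):=\inf_{F\in\mathcal D}\mathbb E_F[u(\mathbf x^T\tilde{\mathbf R}\mathbf x)]\\
\text{subject to}\quad & \inf_{F\in\mathcal D}\mathbb P_F(\tilde{\mathbf w}_j^T\mathbf x\le d_j,\ j=1,\dots,M)\ge1-\eta .
\end{aligned}\tag{1.1}
$$

Here $u$ is a concave utility and $0<\eta<1$. The reward matrix $\tilde{\mathbf R}$ is linear in random vectors $\xi_1,\dots,\xi_M$, and the weight vector $\tilde{\mathbf w}_j$ is linear in $\xi_j$. Under each $F\in\mathcal D$, the blocks $\xi_j$ are independent, with means $\mu_j$ and covariances at most $\Sigma_j$.

Independence is a nonlinear condition on $F$, so the usual moment duality does not apply to the objective. Theorem 4.3 of [4] therefore keeps only the mean $\mu$ and the covariance bound $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_M)$ of the stacked vector. This approximation is conservative, and exact for linear $u$. For a risk-averse decision maker its error is not estimated, and the upper bounds of [4] concern the approximate model rather than (1.1).

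We ask how much variance the discarded independence is worth. Let $U_\gamma(\mathbf x)$ be the worst-case expected utility when independence is dropped and the covariance bound is $\gamma\Sigma$, so that the objective used in [4] is $U_1$. We prove that, for unrestricted supports and every concave $u$,

$$
U_1(\mathbf x)\ \le\ U(\mathbf x)\ \le\ U_{2/e}(\mathbf x),\tag{1.2}
$$

and that $2/e$ is the best constant valid for all $M$. Thus independence never buys more than a $14.3\%$ reduction of all standard deviations, however many blocks contribute to the reward.

Section 2 discusses related results. Section 3 proves (1.2) and applies it to (1.1). Section 4 shows that the constant is optimal, section 5 treats other risk criteria, and section 6 concludes.

## 2. Prior work.

Worst-case expectations under mean and variance information go back to Scarf [14]. Delage and Ye [5] gave the semidefinite reformulations used in [4]. Popescu [13] showed that the mean-covariance problem for a utility of a linear reward reduces to a scalar moment problem, for which three-point laws suffice. We use both reductions.

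Agrawal, Ding, Saberi, and Ye [2] compare independent and arbitrarily dependent data when the marginal laws are fixed. In (1.1) the marginals are also chosen adversarially, so the independent side is itself a nonconvex optimization problem.

The closest work is the preprint of Li and Prokhorov [11], which concerns tail probabilities and losses with a single kink. For a centered sum $S$ of $M$ i.i.d. variables with total variance one, they state the bound $\mathbb E|S|\le\sqrt2\,(1-\frac1{2M})^{M-1/2}$, which tends to $\sqrt{2/e}$. The value of the constant for the absolute loss is thus anticipated there. We do not use their result, and we prove the limiting bound by a different method. To our knowledge, the upper bound in (1.2), which must produce a bad independent law for *every* utility, is new.

Our proofs use infinitely divisible laws. For symmetric ones, the Gaussian maximizes $\mathbb E|S|$ at fixed variance [9]; without symmetry it does not. Varying the Lévy measure to study extremal moments is a technique developed by Pinelis [12] for moments of order above two.

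## 3. A two-sided bound for the independent model.

### 3.1. Scalar reformulation.

*Assumption* 3.1. The function $u:\mathbb R\to\mathbb R$ is concave. The set $\mathcal D$ consists of all laws under which $\xi_1,\dots,\xi_M\in\mathbb R^m$ are independent, $\mathbb E\xi_j=\mu_j$, and $\operatorname{Cov}\xi_j\preceq\Sigma_j$.

**Definition 3.2.** *For $\gamma>0$, let $\mathcal D_\gamma$ consist of all laws of $\xi=(\xi_1,\dots,\xi_M)$ with mean $\mu$ and $\operatorname{Cov}\xi\preceq\gamma\Sigma$. Let $U_\gamma(\mathbf x)=\inf_{F\in\mathcal D_\gamma}\mathbb E_F[u(\mathbf x^T\tilde{\mathbf R}\mathbf x)]$.*

**Theorem 3.3.** *Under Assumption* 3.1, $U_1(\mathbf x)\le U(\mathbf x)\le U_{2/e}(\mathbf x)$ *for every $M$ and every $\mathbf x$.*

Throughout, $\kappa=e/2$, and $\mathcal I(v)$ denotes the centered infinitely divisible random variables with variance at most $v$. Theorem 3.3 follows from a scalar statement, which we prove in section 3.2.

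**Theorem 3.4.** *For every convex $f:\mathbb R\to\mathbb R$ and every $v>0$,*

$$
\sup\{\mathbb Ef(X):\ \mathbb EX=0,\ \mathbb EX^2\le v\}\ \le\ \sup\{\mathbb Ef(S):\ S\in\mathcal I(\kappa v)\}.\tag{3.1}
$$

*Proof of Theorem* 3.3. The first inequality holds because $\mathcal D\subseteq\mathcal D_1$. For the second, write

$$
\mathbf x^T\tilde{\mathbf R}\mathbf x=\bar r+\sum_j\mathbf v_j^T(\xi_j-\mu_j),\qquad \sigma_j^2=\mathbf v_j^T\Sigma_j\mathbf v_j,\qquad\sigma^2=\sum_j\sigma_j^2 .
$$

The case $\sigma=0$ is trivial. Otherwise, take $S\in\mathcal I(\sigma^2)$ and view it as the value at time one of a Lévy process. Its increments $X_j$ over consecutive intervals of lengths $\sigma_j^2/\sigma^2$ are independent and centered, with variances at most $\sigma_j^2$. Set

$$
\xi_j=\mu_j+\Sigma_j\mathbf v_jX_j/\sigma_j^2,
$$

with $\xi_j=\mu_j$ if $\sigma_j=0$. Since $\Sigma_j\mathbf v_j\mathbf v_j^T\Sigma_j\preceq\sigma_j^2\Sigma_j$, this law belongs to $\mathcal D$. Its reward is $\bar r+S$.

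Under any law in $\mathcal D_{2/e}$, the reward has mean $\bar r$ and variance at most $\sigma^2/\kappa$. Now apply (3.1) with $f(t)=-u(\bar r+t)$ and $v=\sigma^2/\kappa$. ∎

### 3.2. Construction of the independent laws.

**Definition 3.5.** *A pair for a finite set $T\subset\mathbb R$ consists of $Z\in\mathcal I(\kappa)$ and a $T$-valued variable $G$ on the same probability space. With $L=\mathbb E[ZG]$ and $P=\mathbb EG^2$, the pair covers $s$ if*

$$
\Phi(s):=2sL-P-s^2\ge0 .
$$

When $L^2\ge P$, the covered values form the interval with endpoints $L\pm\sqrt{L^2-P}$. We will show that if a centered variable has two or three atoms, then some pair for its support covers its standard deviation.

**Lemma 3.6.** *Let $z\in T$ and $\lambda>0$. Let $Y$ be $T$-valued, not identically $z$, with mean $\bar y$ and variance $V$. There is a pair with $L>0$ and*

$$
L^2=\kappa\Big[\lambda e^{-2\lambda}(\bar y-z)^2+\tfrac12(1-e^{-2\lambda})V\Big],\qquad P=e^{-\lambda}z^2+(1-e^{-\lambda})(\bar y^2+V).
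$$

*Proof.* Take a unit-rate Poisson process $(t_i)$ on $[0,\lambda]$, marked by independent copies $Y_i$ of $Y$. Let $G$ be the first mark, or $z$ if there is no point. Inserting a point $(t,y)$ affects $G$ only if no point precedes $t$, and the expected change is

$$
h(t,y)=e^{-t}(y-\bar y)+e^{-\lambda}(\bar y-z).
$$

Let $W$ be $\sum_ih(t_i,Y_i)$ minus its mean. This is a centered compound Poisson variable with variance $\int_0^\lambda\mathbb Eh(t,Y)^2dt$, which equals the bracket in the statement.

For a Poisson process $\Pi$ with intensity $\nu$, the Mecke formula [10, Theorem 4.1] reads $\mathbb E\sum_{p\in\Pi}\phi(p,\Pi)=\int\mathbb E\phi(p,\Pi\cup\{p\})\,\nu(dp)$. It gives $\mathbb E[WG]=\int_0^\lambda\mathbb Eh(t,Y)^2dt=\operatorname{Var}W$. Take $Z=W\sqrt{\kappa/\operatorname{Var}W}$. ∎

**Lemma 3.7.** *Let $X$ be centered and $T$-valued with variance $v>0$. Suppose that $p:=\mathbb P(X\ne z)\le1/2$. Let $Y$ have the law of $X$ given $X\neq z$, and let $\lambda=p/(2(1-p))$. Then the pair of Lemma* 3.6 *covers $\sqrt v$.*

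*Proof.* Put $a=1/(2\lambda)\ge1$ and $r=1-e^{-\lambda}$. Then $\bar y=-az$ and $v=az^2+pV$. Applying the Cauchy–Schwarz inequality to the two-term sums $v$ and $L^2$ gives

$$
\Phi(\sqrt v)\ge z^2(1+a)\big[e^{1/2-\lambda}-1-(a-1)r\big]+V\big[\sqrt{e\,p\,r(2-r)}-p-r\big].
$$

The first bracket is nonnegative because $(a-1)r\le(a-1)\lambda=\frac12-\lambda$.

With $t=p/r$, the second bracket is nonnegative if $e(2-r)\ge2+t+1/t$. We have $p=2\lambda/(1+2\lambda)$, $\lambda/(1+\lambda)\le r\le\lambda$, and $\lambda\le\frac12$. Hence

$$
0\le t-1\le\frac1{1+2\lambda}\le1-\lambda .
$$

By convexity on $[1,2]$, $2+t+1/t\le4+(t-1)/2\le\frac92-\frac\lambda2$. Finally, $e(2-r)+\frac\lambda2=e+e^{1-\lambda}+\frac\lambda2$ decreases on $[0,\frac12]$ and exceeds $4.6$ at $\lambda=\frac12$. ∎

**Lemma 3.8.** *If $X$ is centered with variance $v>0$ and its support $T$ has at most three points, then some pair for $T$ covers $\sqrt v$.*

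*Proof.* By Lemma 3.7 we may assume that there are three atoms, each of mass less than $\frac12$. After reflection and scaling, $T=\{-1,b,c\}$ with $-1<b<c$ and $c\ge1$. Moreover $b<1$, since otherwise $\mathbb EX=0$ forces $\mathbb P(X=-1)\ge\frac12$. Put

$$
D=\tfrac12(1-b)(c-1)\ge0,\qquad\delta=\tfrac12(1-b^2)\in(0,\tfrac12].
$$

The masses at $-1$ and $b$ are $\frac{v+bc}{(1+b)(1+c)}$ and $\frac{c-v}{(1+b)(c-b)}$. Both are less than $\frac12$, so

$$
1+D-\delta<v<1+D .
$$

*Step 1: two pairs with $\lambda=\frac12$.* In Lemma 3.6, pair A uses $z=-1$ and $Y\in\{b,c\}$ with mean $1$, so that $V=2D$. Pair B uses $z=b$ and $Y\in\{-1,c\}$ with mean $-b$, so that $V=2(D+\delta)$. By Lemma 3.7 with $p=\frac12$, pair A covers $\sqrt{1+D}$ and pair B covers $\sqrt{1+D-\delta}$.

Let $\alpha=(e-1)/2=0.8591\ldots$ and $\varepsilon=\alpha-2(1-e^{-1/2})=0.0722\ldots$. Then

$$
\begin{aligned}
L_A^2&=1+\alpha D, & L_A^2-P_A&=\varepsilon D,\\
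L_B^2&=L_A^2-(2-\alpha)\delta, & L_B^2-P_B&=\varepsilon(D+\delta).
\end{aligned}
$$

We are done unless

$$
L_B+\sqrt{\varepsilon(D+\delta)}<\sqrt v<L_A-\sqrt{\varepsilon D}.\tag{3.2}
$$

*Step 2: consequences of* (3.2). If $D\ge\delta/3$, then $L_B^2\ge2\alpha/3>0.756^2$, and

$$
L_A-L_B\le\frac{(2-\alpha)\delta}{1.756}<0.46\sqrt\delta<\sqrt{3\varepsilon\delta}\le\sqrt{\varepsilon D}+\sqrt{\varepsilon(D+\delta)}.
$$

This contradicts (3.2). Thus $D<\delta/3\le\frac16$, and the right side of (3.2) is at most $1+\alpha D/2-\sqrt{\varepsilon D}\le1$.

The left side of (3.2) is at least $\sqrt{1-(2-\alpha)\delta}+\sqrt{\varepsilon\delta}$. This is concave in $\delta$ and exceeds $0.84$ at $\delta=0$ and $\delta=\frac12$. Therefore

$$
1\le c\le(4+b)/3,\qquad0.84\le\sqrt v\le1 .\tag{3.3}
$$

*Step 3: $|b|\le\frac23$.* Let $N$ be Poisson with mean $\lambda$, and let $Z=\sqrt{\kappa/\lambda}\,(N-\lambda)$. Let $G$ equal $-1$, $b$, or $c$ according as $N=0$, $N=1$, or $N\ge2$. Then

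$$
L=\sqrt{\kappa\lambda}\,e^{-\lambda}\big(1+b+\lambda(c-b)\big),\qquad P=e^{-\lambda}(1+\lambda b^2)+\big(1-(1+\lambda)e^{-\lambda}\big)c^2 .
$$

Choose $\lambda=\frac34$ for $b\ge0$ and $\lambda=\frac54$ for $b<0$. The function $\Phi$ is concave in $(b,c)$ for fixed $s$, and concave in $s$ for fixed $(b,c)$. It therefore suffices to check $s\in\{0.84,1\}$ at the vertices of the two quadrilaterals given by (3.3). All values in Table 1 are positive.

*Table 1. Values of $\Phi$ at the vertices, rounded down.*

| $\lambda$ | $(b,c)$ | $\Phi(0.84)$ | $\Phi(1)$ |
|---|---|---|---|
| 3/4 | (0, 1) | 0.050 | 0.023 |
| 3/4 | (0, 4/3) | 0.116 | 0.127 |
| 3/4 | (2/3, 1) | 0.026 | 0.024 |
| 3/4 | (2/3, 14/9) | 0.114 | 0.176 |
| 5/4 | (0, 1) | 0.064 | 0.038 |
| 5/4 | (0, 4/3) | 0.049 | 0.073 |
| 5/4 | (−2/3, 1) | 0.009 | 0.003 |
| 5/4 | (−2/3, 10/9) | 0.013 | 0.024 |

*Step 4: $\beta:=|b|>\frac23$.* Let $y$ be the atom whose sign is opposite to that of $b$, and let $a=|y|$. By (3.3), $(\beta,a)$ lies in the triangle with vertices $(1,1)$, $(\frac23,1)$, $(\frac23,\frac{10}9)$. The atoms $b$ and $y$ are adjacent, so $\mathbb E(X-b)(X-y)\ge0$, that is, $v\ge a\beta$.

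Lemma 3.6 with $z=b$, $Y\equiv y$, and $\lambda=\frac12$ gives

$$
\Phi(s)=s(a+\beta)-e^{-1/2}\beta^2-(1-e^{-1/2})a^2-s^2 .
$$

The value $\Phi(1)$ is concave in $(\beta,a)$ and equals $0$, $0.003\ldots$, and $0.022\ldots$ at the three vertices. Also

$$
\Phi(\sqrt{a\beta})=(a+\beta)(\sqrt a-\sqrt\beta)\big[e^{-1/2}(\sqrt a+\sqrt\beta)-\sqrt a\big]\ge0,
$$

since $1\ge\beta/a\ge\frac35>(\sqrt e-1)^2$. This pair covers $[\sqrt{a\beta},1]$, which contains $\sqrt v$. ∎

*Proof of Theorem* 3.4. The function $f$ is an increasing limit of maxima of finitely many affine functions. By monotone convergence we may assume that $f$ is such a maximum, and that it is not affine. The left supremum in (3.1) is then attained by some $X$, by tightness and uniform integrability.

The function $\omega(t,w)=\sup\{\mathbb Ef(X'):\mathbb EX'=t,\ \mathbb EX'^2\le w\}$ is finite and concave on $\{w\ge t^2\}$. It has a supergradient $(q_1,q_2)$ at the interior point $(0,v)$, with $q_2\ge0$. Hence

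$$
f(t)=\omega(t,t^2)\le q(t):=\omega(0,v)+q_1t+q_2(t^2-v).
$$

Since $f$ is convex and not affine, $q_2>0$. From $\mathbb Ef(X)=\omega(0,v)$ we get $\mathbb EX^2=v$ and $f(X)=q(X)$ almost surely. By Carathéodory's theorem we may take $X$ to be supported on a set $T\subseteq\{f=q\}$ of at most three points.

Adding an affine function to $f$, or multiplying $f$ by a positive constant, does not affect the validity of (3.1). So assume $q(t)=t^2$. The left side of (3.1) is then $v$.

At each $t\in T$, a supporting line of $f$ must be the tangent of $q$. Thus $f(s)\ge2ts-t^2$ for all $s\in\mathbb R$ and $t\in T$. Take the pair of Lemma 3.8 and put $S=\sqrt vZ\in\mathcal I(\kappa v)$. Then

$$
\mathbb Ef(S)\ge\mathbb E[2GS-G^2]=\Phi(\sqrt v)+v\ge v .\qquad∎
$$

### 3.3. Bounds for the knapsack problem.

Let $\mathcal X$ and $\mathrm{OPT}$ be the feasible set and optimal value of (1.1). Let $\mathcal X_\gamma$ and $\mathrm{OPT}_\gamma$ be their counterparts when $\mathcal D_\gamma$ replaces $\mathcal D$ in both the objective and the constraint.

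**Corollary 3.9.** *Suppose that Assumption* 3.1 *holds and $\mathcal X\neq\emptyset$.*

(i) $\max_{\mathcal X}U_1\le\mathrm{OPT}\le\max_{\mathcal X}U_{2/e}$.

(ii) *If $u\le\bar u$ and $\hat{\mathbf x}$ maximizes $U_1$ over $\mathcal X$, then $\bar u-U(\hat{\mathbf x})\le\frac e2(\bar u-\mathrm{OPT})$.*

(iii) *If $\eta\le1-2/e$, then $\mathrm{OPT}_1\le\mathrm{OPT}\le\mathrm{OPT}_{2/e}$.*

*Proof.* Part (i) follows from Theorem 3.3.

For (ii), mix a law of $\mathcal D_1$, with weight $2/e$, and the point mass at $\mu$. The mixture belongs to $\mathcal D_{2/e}$, so $U_{2/e}\le\frac2eU_1+(1-\frac2e)\bar u$. For $\mathbf x\in\mathcal X$ it follows that

$$
\bar u-U(\hat{\mathbf x})\le\bar u-U_1(\hat{\mathbf x})\le\bar u-U_1(\mathbf x)\le\tfrac e2\big(\bar u-U(\mathbf x)\big).
$$

For (iii), clearly $\mathcal X_1\subseteq\mathcal X$. Let $\mathbf x\in\mathcal X$. A row whose load has variance bound zero holds surely and can be ignored. Every other row has positive expected slack. Let $r_j$ be its variance bound divided by its squared expected slack.

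The one-sided Chebyshev inequality is sharp, so $\prod_j(1+r_j)^{-1}\ge1-\eta$, as in [4, section 4.3]. Hence $\sum_jr_j\le\eta/(1-\eta)$. Under $\mathcal D_{2/e}$, Chebyshev's inequality and the union bound give a violation probability of at most $\frac2e\sum_jr_j\le\eta$. Thus $\mathcal X\subseteq\mathcal X_{2/e}$, and (i) completes the proof. ∎

*Remark* 3.10. For the piecewise linear utilities of [4], the lower bound in (i) is problem (4.2) of that paper. The upper bound is the same problem with $(2/e)\Sigma$ in place of $\Sigma$ in the objective. Any relaxation of this modified problem, including its semidefinite relaxation, is an upper bound for (1.1).

## 4. Optimality of the constant.

**Theorem 4.1.** *For every $\gamma>2/e$ and all sufficiently large $M$, there is an instance of* (1.1) *with one item and an increasing, concave, two-piece linear utility for which $\mathrm{OPT}>\max_{\mathcal X}U_\gamma=\mathrm{OPT}_\gamma$.*

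The theorem rests on the following inequality, proved in sections 4.1 and 4.2.

**Proposition 4.2.** *Every $S\in\mathcal I(v)$ satisfies $\mathbb E|S|\le\sqrt{2v/e}$. For $v=\frac12$, equality holds for a centered Poisson variable with parameter $\frac12$.*

*Proof of Theorem* 4.1. Since $U_\gamma$ is nonincreasing in $\gamma$, we may assume $\gamma\le1$. Let $n=m=1$, $\tilde{\mathbf R}=\sum_j\xi_j$, $\mu_j=\Sigma_j=1/M$, and $u(t)=\min(t,1)$. Let all weights be zero and all capacities be one.

Leaving the item yields $0$. Taking it yields $1-\frac12\mathbb E|S_M|$, where $S_M=\sum_j(\xi_j-\mu_j)$. Hence $\max_{\mathcal X}U_\gamma=\mathrm{OPT}_\gamma=1-\frac12\sqrt\gamma$.

Now choose any law in $\mathcal D$ for each $M$. The sums $S_M$ are tight and uniformly integrable, and their summands tend to zero in probability uniformly in $j$. By Khinchin's theorem [6], every weak limit of such sums is infinitely divisible. Each limit is centered with variance at most one, so Proposition 4.2 gives $\limsup\mathbb E|S_M|\le\sqrt{2/e}$. Together with Theorem 3.3, this shows that $\mathrm{OPT}\to1-\frac12\sqrt{2/e}>1-\frac12\sqrt\gamma$. ∎

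*Example* 4.3. In this instance, $\mathrm{OPT}\to0.571\ldots$. The conservative model of [4] has value $0.5$. So does its semidefinite relaxation, because $\mathcal D_1$ allows $\tilde{\mathbf R}$ to be uniform on $\{0,2\}$. Without the correction of Remark 3.10, the relaxation can therefore lie strictly below the true binary optimum.

### 4.1. Optimality conditions for an extremal law.

By Kolmogorov's representation [6], the centered infinitely divisible variables of finite variance are the variables $S_K$ with

$$
\mathbb Ee^{itS_K}=\exp\int\frac{e^{ity}-1-ity}{y^2}\,K(dy),
$$

where $K$ is a finite measure and $\operatorname{Var}S_K=K(\mathbb R)$. Here and below, expressions at $y=0$ are defined by continuity.

The integrand is continuous in $y$ and vanishes at infinity. By uniform integrability, $\mathbb E|S_K|$ is therefore continuous on the vaguely compact set $\{K:K(\mathbb R)\le\frac12\}$. Fix a maximizer $K$, and write $S=S_K$ and $\rho=\mathbb E|S|$. By scaling, $K(\mathbb R)=\frac12$. We must show that $\rho\le e^{-1/2}$.

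**Lemma 4.4.** *The measure $K$ is supported on $[-1,1]$. For each $y\ne0$ in its support, $S$ has no atom at $0$ or $-y$. The event that $S$ lies between these two points has probability $\rho|y|$, and the conditional mean of $S$ on it is $-y/2$. If $K(\{0\})>0$, then $S$ has a continuous density whose value at $0$ is $\rho$.*

*Proof.* By scaling and maximality, every centered infinitely divisible $S'$ of finite variance satisfies

$$
\mathbb ES'_+\le\tfrac\rho2\sqrt{2\operatorname{Var}S'}\le\mathbb ES_++\tfrac\rho2(\operatorname{Var}S'-\operatorname{Var}S).\tag{4.1}
$$

Let $H(y)=\mathbb E(S+y)_+$, which is convex and Lipschitz. Let $\nu$ be a finite signed measure with compact support such that $K_\epsilon=K+\epsilon y^2\nu\ge0$ for small $\epsilon>0$, and put $m_\nu=\int y\,d\nu$. The law of $S_{K_\epsilon}$ is that of $S-\epsilon m_\nu$ convolved with the convolution exponential of $\epsilon(\nu-\nu(\mathbb R)\delta_0)$. Expanding the exponential gives

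$$
\mathbb E(S_{K_\epsilon})_+=H(-\epsilon m_\nu)+\epsilon\int(H(y)-H(0))\,\nu(dy)+O(\epsilon^2).
$$

For $\nu=\delta_y+\delta_{-y}$, inequality (4.1) yields $H(y)+H(-y)-2H(0)\le\rho y^2$. Hence $H$ is differentiable at $0$. Put $g(y)=H(y)-H(0)-yH'(0)$. For every admissible $\nu$, (4.1) now gives

$$
\int\big(g(y)-\rho y^2/2\big)\,\nu(dy)\le0 .
$$

Taking $\nu=\delta_y$ shows that $g(y)\le\rho y^2/2$ everywhere. Taking $\nu=-y^{-2}K$ on compact sets avoiding $0$ shows that equality holds on the support of $K$. At a point of equality the convex function $g$ touches the parabola from below. It is therefore differentiable there, with $g'(y)=\rho y$, and $S$ has no atom at $-y$.

For $y>0$ in the support, these identities read

$$
\mathbb P(-y<S<0)=\rho y,\qquad\mathbb E[S+y;\,-y<S<0]=\rho y^2/2 .
$$

They imply $\rho y^2/2=\mathbb E[-S;\,-y<S<0]\le\mathbb ES_-=\rho/2$, so $y\le1$. The case $y<0$ is symmetric.

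If $K(\{0\})>0$, then $S$ has a Gaussian component. By the heat equation, the derivative of $\mathbb ES_+$ with respect to the variance of that component is half the density of $S$ at $0$. This variance can be changed in both directions, so (4.1) forces the density to equal $\rho$. ∎

These conditions control the rate at which $\mathbb P(S>0)$ grows under exponential tilting, while the total growth is at most one. For a probability measure $\pi$ on $[-1,1]$, define

$$
\psi_y(\tau)=\frac{e^{2\tau y}-1-2\tau y}{2y^2},\qquad\psi=\int\psi_y\,\pi(dy),\qquad J(\pi)=\int\!\!\int_{\mathbb R}e^{\tau y-\psi(\tau)}\,d\tau\,\pi(dy).
$$

**Lemma 4.5.** *With $\pi=2K$, we have $\rho J(\pi)\le1$.*

*Proof.* Since $K$ has compact support, $\Lambda(\theta)=\ln\mathbb Ee^{\theta S}=\psi(\theta/2)$ is finite. We use the covariance identity

$$
\mathbb E[S\phi(S)]=\int\mathbb E\,\frac{\phi(S+y)-\phi(S)}y\,K(dy)
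$$

for bounded smooth Lipschitz $\phi$ (see [3, Chapter 3]). By truncation it extends here to smooth $\phi$ such that $\phi$ and $\phi'$ grow at most exponentially.

Let $\zeta_k$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/k,\infty)$. With $\phi(s)=e^{\theta s}\zeta_k(s)$, the identity gives

$$
\frac d{d\theta}\mathbb E\big[e^{\theta S-\Lambda(\theta)}\zeta_k(S)\big]=e^{-\Lambda(\theta)}\int\mathbb E\Big[e^{\theta(S+y)}\frac{\zeta_k(S+y)-\zeta_k(S)}y\Big]K(dy).
$$

The function being differentiated takes values in $[0,1]$. Hence the right side, whose integrand is nonnegative, has integral at most one over $\theta\in\mathbb R$.

Let $k\to\infty$. For $y\neq0$ in the support of $K$, the inner expectation tends to

$$
|y|^{-1}\,\mathbb E\big[e^{\theta(S+y)};\ S\text{ lies between }0\text{ and }-y\big].
$$

This is at least $\rho e^{\theta y/2}$, by Lemma 4.4 and Jensen's inequality. If $K(\{0\})>0$, the limit at $y=0$ is $\rho$. Fatou's lemma and the substitution $\theta=2\tau$ finish the proof. ∎

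### 4.2. An integral inequality.

We first treat point masses. Write $J_y=J(\delta_y)$ and $x=1-y^2$.

**Lemma 4.6.** *For $|y|\le1$,*

$$
J_y\ge\sqrt e\,(1+0.057x),\qquad\int\tau^2e^{\tau y-\psi_y(\tau)}d\tau\le\tfrac12J_y .
$$

*Proof.* For $y=0$ we have $\psi_0=\tau^2$ and $J_0=1.772\ldots$, and both claims hold. Otherwise, put $\lambda=1/(2y^2)\ge\frac12$. Substituting $t=\lambda e^{2\tau y}$ gives

$$
J_y=2^{-1/2}(e/\lambda)^\lambda\,\Gamma(\lambda+\tfrac12),
$$

which equals $\sqrt e$ at $x=0$. Binet's formula and the duplication formula for the digamma function [1, 6.3.21 and 6.3.8] give

$$
\Delta(\lambda):=\frac{d\ln J_y}{d\lambda}=\frac{\Gamma'}{\Gamma}(\lambda+\tfrac12)-\ln\lambda=\int_0^\infty\frac{\mathfrak m(dt)}{t^2+\lambda^2}.
$$

Here $\mathfrak m(dt)=2t\,dt/(e^{2\pi t}+1)$, with $\pi$ the usual constant, and $\mathfrak m$ has total mass $\frac1{24}$. Thus $d\ln J_y/dx=2\lambda^2\Delta(\lambda)$ increases with $\lambda$. It is at least $\frac12\Delta(\frac12)=\frac12(\ln2+\Gamma'(1))>0.057$, which proves the first claim.

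Under the density $e^{\tau y-\psi_y}/J_y$, the variable $\lambda e^{2\tau y}$ has the gamma law with shape $\lambda+\frac12$. So $2\tau y$ has mean $\Delta$ and variance $1/\lambda+\Delta'$, and the second moment of $\tau$ is $\frac12+\frac\lambda2(\Delta'+\Delta^2)$. By the Cauchy–Schwarz inequality,

$$
-\Delta'=2\lambda\int\frac{\mathfrak m(dt)}{(t^2+\lambda^2)^2}\ge48\lambda\Delta^2\ge\Delta^2 ,
$$

which proves the second claim. ∎

**Lemma 4.7.** *$J(\pi)\ge\sqrt e$ for every probability measure $\pi$ on $[-1,1]$.*

*Proof.* We split $J$ into a concave functional and a nonnegative remainder, using

$$
e^{\tau y}=\frac{\psi_y'(\tau)}{2\sinh\tau}+e^{\tau y}\chi_y(\tau),\qquad\chi_y(\tau)=1-\frac{\sinh\tau y}{y\sinh\tau}.
$$

The function $\chi_y$ is even. The power series of $\sinh$ and the bounds $x\le1-y^{2k}\le kx$ for $k\ge1$ give

$$
x\Big(1-\frac\tau{\sinh\tau}\Big)\le\chi_y(\tau)\le\frac{x\tau^2}6 .\tag{4.2}
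$$

By integration by parts, the first term contributes

$$
\int e^{-\psi}\frac{\psi'}{2\sinh\tau}\,d\tau=\int(1-e^{-\psi})\frac{\cosh\tau}{2\sinh^2\tau}\,d\tau .
$$

This is concave in $\pi$, so it is at least the $\pi$-average of its values at point masses. By (4.2) and Lemma 4.6, its value at $\delta_y$ is

$$
\int e^{\tau y-\psi_y}(1-\chi_y)\,d\tau\ge\sqrt e\,(1+0.057x)\Big(1-\frac x{12}\Big)\ge\sqrt e-0.052x .\tag{4.3}
$$

For the remainder, the even part of $\psi$ is $\int y^{-2}\sinh^2(\tau y)\,\pi(dy)\le\sinh^2\tau$. Pair $\tau$ with $-\tau$ and apply the arithmetic-geometric mean inequality. With (4.2), this gives

$$
\int e^{\tau y-\psi}\chi_y\,d\tau\ge c_0x,\qquad c_0=\int e^{-\sinh^2\tau}\Big(1-\frac\tau{\sinh\tau}\Big)d\tau .\tag{4.4}
$$

To bound $c_0$, put $w=\sinh\tau$, so that $\tau/w=\int_0^1(1+w^2t^2)^{-1/2}dt$. Since $1-(1+z)^{-1/2}\ge z/(2+\frac32z)$ for $z\ge0$,

$$
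c_0\ge\int_{\mathbb R}\int_0^1\frac{w^2t^2e^{-w^2}}{(2+\frac32w^2t^2)\sqrt{1+w^2}}\,dt\,dw .
$$

The numerator has integral $\Gamma(\frac12)/6>0.295$. After normalization, it gives $w^2t^2$ mean $\frac9{10}$ and $w^2$ mean $\frac32$. The function $(A,B)\mapsto(2+\frac32A)^{-1}(1+B)^{-1/2}$ is log-convex, hence convex. Jensen's inequality yields

$$
c_0\ge\frac{0.295}{3.35\sqrt{2.5}}>0.055 .
$$

Add (4.3) and (4.4), and integrate with respect to $\pi$. ∎

*Proof of Proposition* 4.2. Lemmas 4.5 and 4.7 give $\rho\le e^{-1/2}$, which is the claim for $v=\frac12$. Scaling gives the general case. If $N$ is Poisson with mean $\frac12$, then $\mathbb E|N-\frac12|=\mathbb P(N=0)=e^{-1/2}$. ∎

## 5. Other risk criteria.

The law constructed in section 3 depends on the utility. With a larger variance, one law serves all utilities at once, even for vector outcomes.

**Theorem 5.1.** *For every centered random vector $X\in\mathbb R^k$ with covariance $C$, there is a centered infinitely divisible $S$ with covariance $2C$, coupled with $X$ so that $\mathbb E[S\mid X]=X$. In particular, $\mathbb Ef(X)\le\mathbb Ef(S)$ for all convex $f$. No factor below $2$ gives this inequality in all dimensions, even if $S$ may depend on $f$.*

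*Proof.* Let $t_1<t_2<\cdots$ be a unit-rate Poisson process on $[0,\infty)$. Independently of it, let $X_1=X,X_2,\dots$ be independent copies of $X$. The Poisson sum $S=2\sum_ie^{-t_i}X_i$ is infinitely divisible, with covariance $4C\int_0^\infty e^{-2t}dt=2C$. Moreover, $\mathbb E[S\mid X]=2\,\mathbb E[e^{-t_1}]X=X$.

For optimality, let $X$ be uniform on $\{\pm\sqrt k\,\mathbf e_i\}$, so that $C=\mathbf I$ and $\mathbb E\|X\|_\infty=\sqrt k$. By scaling, it suffices to show that every centered infinitely divisible $S$ with covariance at most $\mathbf I$ satisfies

$$
\mathbb E\|S\|_\infty\le\sqrt{k/2}+O(k^{3/8}).
$$

Let $\nu$ be the Lévy measure of $S$, and let $\ell=k^{1/4}$. Write $S_i=B_i-\mathbb EB_i+R_i$, where $B_i$ sums the jumps of coordinate $i$ that exceed $\ell$ in absolute value. Then $|\mathbb EB_i|\le1/\ell$. Also $\mathbb ER_i^4\le3+\ell^2$, so $\mathbb E\max_i|R_i|=O(k^{3/8})$.

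Each coordinate has at most $\ell^{-2}$ large jumps on average. By the Mecke formula, coordinates with two or more large jumps contribute at most $k\ell^{-3}=k^{1/4}$ to $\mathbb E\sum_i|B_i|$. For every other coordinate, $|B_i|$ is at most the largest Euclidean norm of a jump.

That largest norm is distributed as $g(t_1)$, where $g$ is the decreasing rearrangement of $\|y\|_2$ under $\nu$. As in the classical bounds on expected maxima [7, 8],

$$
\mathbb Eg(t_1)=\int_0^\infty g(t)e^{-t}dt\le\Big(\tfrac12\int\|y\|_2^2\,\nu(dy)\Big)^{1/2}\le\sqrt{k/2}.\qquad∎
$$

**Corollary 5.2.** *Let $\mathcal D$ be as in Assumption* 3.1. *Let $\mathcal V$ be a criterion that depends only on the law of the reward and satisfies $\mathcal V(Y')\le\mathcal V(Y)$ whenever $\mathbb E[Y'\mid Y]=Y$. Then*

$$
\inf_{\mathcal D_1}\mathcal V(\mathbf x^T\tilde{\mathbf R}\mathbf x)\le\inf_{\mathcal D}\mathcal V(\mathbf x^T\tilde{\mathbf R}\mathbf x)\le\inf_{\mathcal D_{1/2}}\mathcal V(\mathbf x^T\tilde{\mathbf R}\mathbf x).
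$$

*Proof.* Repeat the proof of Theorem 3.3, using Theorem 5.1 with $k=1$ in place of Theorem 3.4. ∎

This covers, for example, the lower-tail conditional value-at-risk of the reward.

## 6. Conclusions.

With known means, covariance bounds, and unrestricted supports, the worst-case expected concave utility under independence lies between two mean-covariance values whose covariance matrices differ by the factor $2/e$. This factor is optimal over all numbers of blocks. It measures the conservatism of the model of [4] and turns that model into an upper bound for the original knapsack problem.

We have not determined the best factor for a fixed $M\ge2$ or under support constraints. We also do not claim that the ratio in Corollary 3.9(ii), or the factor $1/2$ for scalar rewards in Corollary 5.2, is optimal.
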